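# The Price of Scalability in Multi-Task Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank structure lets inverse reinforcement learning (IRL) pool demonstrations from agents who each visit a small part of the state space. We ask how accurately this can be done in polynomial time with no coverage condition, when the shared basis is linear in known features. Suppose there are $T$ demonstrations per agent, no more features than agents, and policy logits of rank $k$ bounded by $B$. An inefficient estimator has policy error $\widetilde O(k/T)$, and a convex program has error $O(B\sqrt{k/T})$. Assuming that sparse noisy parity is hard, we prove that in large populations the second rate is optimal among all polynomial-time algorithms, up to logarithmic factors, once $k\ge\log_2(2BT)$. A gap polynomial in $T$ is already present at rank two. Efficient pooling therefore needs a number of demonstrations per agent that is quadratic in the inverse temperature, although a number independent of temperature suffices statistically. The lower bound allows arbitrary output policies, and it extends to target regret and to multi-task linear regression.

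## 1 Introduction

In maximum-entropy IRL (Ziebart et al., 2008), a normalized reward is an affine function of the expert's log-policy (Cao et al., 2021; van der Laan et al., 2025). When dynamics are known, the statistical work therefore lies in estimating that policy. This is difficult on a platform with many users, where each user makes few decisions and makes them in contexts of their own.

Tran et al. (2026) address the difficulty by assuming that the matrix of policy logits has low rank across agents. They prove that a convex estimator has squared logit error of order $1/n$ from $n$ demonstrations. They also present low rank as a way around a tradeoff in temperature, since agents who act more decisively cover fewer states. Their theorem is tabular and assumes a restricted coverage condition. Their implementation uses function approximation, whose analysis they leave open.

A coverage condition can play two roles. It can supply information about states that an agent never visits, and it can make the information in the pooled data computationally accessible. We isolate the second role by evaluating each agent only on its own state distribution. In that case no coverage condition is needed statistically. The question is whether a scalable method can do as well.

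Our contributions are threefold. First, under a sparse parity assumption, we determine the best rate attainable in polynomial time with linear features. It is $\min\{1,B\sqrt{k/T}\}$ up to logarithms, jointly in $B$, $k$ and $T$, for all ranks above a logarithmic threshold. Second, we rule out the statistical rate at every fixed rank $k\ge2$, with an exponent in $T$ that is within $1/(2k)$ of the convex one. Third, we transfer the lower bound to target regret and regression, and we answer a question of Deng and Qiao (2024) on improper collaborative learning. The upper bounds adapt standard arguments. The lower bound is the main result.

## 2 Related Literature

**Inverse reinforcement learning.** Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for a single expert. We use the multi-task logit model and the sampling scheme of Tran et al. (2026), and let the basis functions range over a known linear class.

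**Multi-task representation learning.** Distribution-free sample complexity is governed by a parameter count (Aliakbarpour et al., 2024). Efficient methods with fast rates impose regularity on each task's covariates (Tripuraneni et al., 2021; Zhang et al., 2024). Max-norm methods need no such regularity and give square-root rates (Srebro and Shraibman, 2005; Cai and Zhou, 2013). Our convex estimator is of this kind.

**Computational lower bounds.** Zhang et al. (2014) show that restricted eigenvalues matter computationally in sparse regression, for estimators with sparse output. Buhai et al. (2024) give evidence for a gap in the sparsity for improper estimators. Bairaktari et al. (2023) construct a concept class with a representation-independent multi-task gap. Deng and Qiao (2024) prove hardness of empirical risk minimization when tasks share a few labeling functions, and they ask for hardness against unrestricted learners. These works do not determine the efficient rate for low-rank models.

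Our use of a learner to distinguish planted from random constraints follows Daniely et al. (2014). Replacing a parity by a low-degree polynomial that is usually correct is an idea of Daniely (2016). A tight rate requires further devices, described in Section 3.3. One of them uses expansion and peeling arguments familiar from expander codes (Sipser and Spielman, 1996).

## 3 Method

### 3.1 Setup

There are $N$ tasks, a state space $\mathcal S$ of size $S$, and $A$ actions, including a reference action $a_0$. We are given features $\psi(s,a)\in\mathbb R^D$ with $\psi(s,a_0)=0$. Let $\mathcal F$ be the span of their coordinates. Task $i$ follows the policy
$$\pi_i^\star(\cdot\mid s)=\operatorname{softmax}(\Theta^\star_{i,(s,\cdot)}).$$

**Assumption 1.** *Every row of $\Theta^\star\in\mathbb R^{N\times SA}$ lies in $\mathcal F$, $\operatorname{rank}(\Theta^\star)\le k$, and $\|\Theta^\star\|_\infty\le B$.*

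Here $\|\cdot\|_\infty$ is the largest absolute entry. Logits are action-value differences divided by the temperature, so $B$ plays the role of an inverse temperature.

We observe $n=NT$ independent triples with $(I_t,S_t)\sim d$ and $A_t\sim\pi^\star_{I_t}(\cdot\mid S_t)$. The design $d$ is known and arbitrary. Throughout, $k,B,T$ are integers with
$$D\le N,\qquad 2\le k\le T,\qquad B\ge1 .$$

A *learner* receives $\psi,d,k,B$ and the data, and returns a table of policies $\widehat\pi_i$. These need not be low rank or linear in the features. A learner is *efficient* if it runs in randomized polynomial time in its input length. We use two errors:
$$
\mathcal R(\widehat\pi):=\sum_{i,s}d_{i,s}\operatorname{KL}\big(\pi_i^\star(\cdot\mid s)\,\|\,\widehat\pi_i(\cdot\mid s)\big),\qquad
\mathcal E(\widehat\pi):=\sum_{i,s}d_{i,s}\operatorname{TV}^2\big(\pi_i^\star(\cdot\mid s),\widehat\pi_i(\cdot\mid s)\big).
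$$
Pinsker's inequality gives $\mathcal R\ge2\mathcal E$. We prove upper bounds for $\mathcal R$ and lower bounds for $\mathcal E$.

### 3.2 Convex multi-task policy learning

Let $\|\Theta\|_{\max}$ be the minimum, over factorizations $\Theta=W\Phi$, of the largest Euclidean row norm of $W$ times the largest Euclidean column norm of $\Phi$. With $L_n$ the average negative log likelihood, define
$$
\widehat\Theta\in\operatorname*{argmin}\big\{L_n(\Theta):\ \text{all rows of }\Theta\text{ lie in }\mathcal F,\ \ \|\Theta\|_{\max}\le\sqrt k\,B\big\}. \tag{1}
$$
The constraint is semidefinite representable, so (1) can be solved to accuracy $1/n$ in polynomial time.

### 3.3 From parity equations to demonstrations

We turn a system of noisy parity equations into an IRL instance with two actions. Each equation becomes a state, and each task owns batches of $M$ states. The goal is to reproduce the equations' labels with logits that have low rank and are also small on states the task does not own.

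**A hidden sign.** Equations in a batch share their first variables. The product of those variables is a single sign, which the task's loading can absorb. The features then have to represent only the parity of the remaining variables.

**A polynomial with controlled failures.** The next lemma lowers the degree of that parity, so that few features suffice.

**Lemma 1.** *Let $Q$ be a power of two with $2\le Q\le2^q$, and let $\chi(z):=\prod_{l\le 8q}z_l$. In time $2^{O(q)}$ one can construct multilinear integer polynomials $p_\sigma$ of degree at most $6q$, indexed by $\sigma\in\{\pm1\}^{8q}$, with the following property. For every $z\in\{\pm1\}^{8q}$ and uniform $\sigma$,*
$$
p_\sigma(z)=\begin{cases}\chi(z)&\text{with probability }1-1/Q,\\ (1-Q)\chi(z)&\text{with probability }1/Q.\end{cases}
$$

A Hadamard rotation within each batch spreads a failure of height $Q$ down to height $Q/\sqrt M$. When $Q$ is close to $M$, logits of size about $\sqrt M$ thus carry $M$ pseudorandom bits per batch. This is the source of the quadratic dependence on $B$.

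**Types and repair.** We draw $h-1$ independent copies of the polynomials, called *types*. A batch uses a type that does not fail on it. Sparse random features remove the rare large values of each type. They also interpolate the few batches that no type fits, at the cost of one more basis function.

### 3.4 Algorithm

Let $M$ be a power of two, let $g$ be the number of batches per task, and put $P:=gN$. The state space is $\mathcal S=[N]\times[g]\times[M]$. A batch is a set $\{i\}\times\{l\}\times[M]$. Task $i$ owns $\mathcal S_i:=\{i\}\times[g]\times[M]$, and *part* $l$ is $[N]\times\{l\}\times[M]$.

Let $O$ be the orthogonal operator on $\mathbb R^{\mathcal S}$ that applies a Hadamard matrix with entries $\pm M^{-1/2}$ to every batch. We identify a function $f$ on $\mathcal S$ with the logits $(0,f(s))$ of the actions $(a_0,a_1)$, and write $\operatorname{sig}(t):=1/(1+e^{-t})$.

> **Algorithm 1: Testing a parity system with an IRL learner**
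>
> **Require:** equations of arity $14q$ in variables $x_1,\dots,x_V$; parameters $N,T,g,h,M,Q,\eta$.
>
> 1. **Batch.** Group the equations by their first $6q$ indices. Without reading the labels, cut the groups into batches of size $M$ and keep $P$ batches. Identify their equations with $\mathcal S$, and let $y\in\{\pm1\}^{\mathcal S}$ be the labels.
> 2. **Polynomial features.** For every $s\in\mathcal S$ and $j\in[h-1]$, draw a fresh uniform $\sigma$. Let $p_{s,j}(x)$ be $p_\sigma$ applied to the last $8q$ variables of equation $s$. For each $j$ and each monomial of degree at most $6q$, form the vector of its coefficients in $(p_{s,j})_{s\in\mathcal S}$ and apply $O$.
> 3. **Repair features.** Draw the spaces $\mathcal B_{1/4}$ and $\mathcal B_{1/(4Q)}$ of Lemma 2, with $G=g^2$.
> 4. **Assemble.** Let $\mathcal F_0$ be the span of the features from steps 2 and 3. Let $\mathcal F$ be spanned by their products with the indicators of the $g$ parts.
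> 5. **Demonstrate.** Draw $NT$ uniform states. At state $s$, report its owner, and report action $a_1$ with probability $\operatorname{sig}(\eta\,(Oy)_s)$.
> 6. **Test.** Run the learner and evaluate its error $\mathcal E$ against these probabilities. Accept if $\mathcal E\le\eta^2/512$ and reject if $\mathcal E>\eta^2/256$. Either answer is allowed in between.

## 4 Theoretical Guarantees

We state the computational assumption, show that Algorithm 1 produces valid instances, and then give the rates. All proofs are in Appendix A.

### 4.1 Computational assumption

A $(V,K)$ *parity system* consists of $m=\lfloor V^{0.45K}\rfloor$ independent uniform $K$-tuples of distinct indices in $[V]$, each with a label in $\{\pm1\}$. In the *null* distribution the labels are independent and uniform. In the *planted* distribution, $x\in\{\pm1\}^V$ is uniform. Each label is then the product of the indexed coordinates of $x$, flipped independently with probability $2^{-K}$.

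**Assumption 2 (sparse noisy parity).** *Along any sequence of parameters with $V\to\infty$ and $3\le K=o(\log V)$, every family of circuits of size polynomial in $m$ eventually has advantage less than $1/2$ in distinguishing the planted and null distributions.*

This is a form of the sparse learning parity with noise, or noisy XOR, assumption (Feige, 2002; Alekhnovich, 2003; Applebaum et al., 2010). Bangachev et al. (2024) survey its uses. The number of equations is well below the spectral threshold $V^{K/2}$. Known algorithms at this density take time $\exp(V^{\Omega(1)})$ (Raghavendra et al., 2017), in agreement with sum-of-squares lower bounds (Kothari et al., 2017). For fixed $B$ and $T$ we use only constant arity and constant noise.

### 4.2 Low-rank realization

**Lemma 2 (repair features).** *Let $|\mathcal S|=PM$, let $G\ge1$ be an integer, and let $0<\varepsilon\le1/4$. Set*
$$
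\Delta:=\Big\lceil\frac{20}{\varepsilon}\log_2\frac{2GM}{\varepsilon}\Big\rceil,\qquad R:=8\Delta GM,\qquad \alpha:=\frac{\varepsilon}{128e\Delta G},
$$
*and suppose $PM\ge R$. Cut each of $\Delta$ independent random orderings of $\mathcal S$ into consecutive buckets of size $R$, the last possibly smaller. Let $\mathcal B_\varepsilon$ be the span of the bucket indicators. There are at most $P/(4G)$ buckets.*

*With probability at least $1-4eR/(\varepsilon PM)$, the following holds for every $E\subset\mathcal S$ with $|E|\le\alpha P$. Every function $E\to[-1,1]$ extends to some $f\in\mathcal B_\varepsilon$ with*
$$|f|\le2\varepsilon\ \text{ outside }E,\qquad |\operatorname{supp}f|\le2\Delta R|E|.$$

**Proposition 1.** *Let $N\to\infty$, and let $\Lambda\ge2$ be an integer with $\Lambda=o(\sqrt{\log N})$. Suppose that $g,M\le2^\Lambda$, that $2\le h\le\Lambda+1$, and that either $g=1$ or $h=\Lambda+1$. One can choose $Q$, $K=14q=\Theta(\Lambda)$ and $V$ so that $K=o(\log V)$, $m=N^{1+o(1)}$, and steps 1–4 of Algorithm 1 produce at most $N$ features in polynomial time. Moreover:*

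*(a) Under the null distribution, $y$ is uniform and independent of the features.*

*(b) Under the planted distribution, with probability $1-o(1)$ there is a matrix $Z\in\mathbb R^{N\times S}$ with rows in $\mathcal F$ such that*
$$
\operatorname{rank}(Z)\le gh,\qquad \|Z\|_\infty\le C_0\Lambda^2M^{\frac12+\frac1{h-1}},\qquad Z_{i,s}=(Oy)_s\quad\text{for all }s\in\mathcal S_i .
$$
*Here $C_0$ is an absolute constant. If $g=1$ and $h=2$, then $Z$ has at most three distinct rows.*

### 4.3 Finite-sample guarantees and optimality

Define
$$
\varepsilon_{\rm stat}:=\frac kT,\qquad \varepsilon_{\rm cvx}:=B\sqrt{\frac kT},\qquad \Lambda:=\lceil\log_2(2BT)\rceil .
$$

**Theorem 1.** *In the setting of Section 3.1, there are absolute constants $c,C>0$ for which the following hold.*

*(i) Statistical rate. Some learner satisfies, on every instance obeying Assumption 1,*
$$\mathbb E\,\mathcal R\le C\,\frac{k\log(AT)+A}{T}.$$

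*(ii) Convex rate. On every such instance, the efficient learner (1) satisfies $\mathbb E\,\mathcal R\le C\sqrt A\,\varepsilon_{\rm cvx}$.*

*(iii) Computational lower bound. Suppose Assumption 2 holds. Let $k,B,T$ be constants, or functions of $N$ with $\log(BT)=o(\sqrt{\log N})$. For every efficient learner and all sufficiently large $N$, some instance obeying Assumption 1, with two actions and equally likely tasks, has*
$$
\mathbb E\,\mathcal E\ \ge\ c\,\min\Big\{1,\ \Lambda^{-5}\,\varepsilon_{\rm stat}^{1/k}\,\varepsilon_{\rm cvx}^{1-1/k}\Big\}. \tag{2}
$$
*If $k\ge\Lambda$, the right side is at least $(c/2)\min\{1,\Lambda^{-5}\varepsilon_{\rm cvx}\}$.*

The uniform policy has $\mathcal R\le\log A$. For two actions and $k\ge\Lambda$, parts (ii) and (iii) therefore identify the optimal efficient rate as $\min\{1,B\sqrt{k/T}\}$, up to a factor $O(\Lambda^5)$. To reach a small error $\varepsilon$, an unrestricted learner needs only $\widetilde O(k/\varepsilon)$ demonstrations per task. An efficient learner needs $\widetilde\Theta(kB^2/\varepsilon^2)$.

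At fixed $k$ and $B$, the bound (2) is $\widetilde\Omega(T^{-1/2-1/(2k)})$. At rank two it is $\widetilde\Omega(T^{-3/4})$. Since $T$ may exceed every power of $\log N$, the theorem also excludes efficient rates of the form $\operatorname{polylog}(N)/T$.

The obstruction appears even when planning is trivial. Call a transfer problem *exogenous* if its known source and target kernels do not depend on the action, and its rewards are normalized by $r_i(s,a_0)=0$. Each task may have its own initial distribution.

**Corollary 1 (target regret).** *Fix $A$, $B$ and $\kappa\ge1$. Consider exogenous problems with equally likely tasks, in which each task's normalized target occupancy is within a factor $\kappa$ of $d(\cdot\mid i)$. Let $\gamma_2$ be the target discount factor. Up to constants depending on $A,B,\kappa$, all three parts of Theorem 1 hold for $(1-\gamma_2)$ times the average soft regret in the target. In these problems the reward matrix also has rank at most $k$.*

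**Corollary 2 (other observation models).** *Suppose Assumption 2 holds.*

*(a) The bound (2) holds for the mean squared prediction error in multi-task linear regression, where each response is $\Theta^\star_{i,s}$ plus standard Gaussian noise.*

*(b) Consider $N$ distributions on $\mathbb R^N\times\{\pm1\}$, each labeled without error by one of three unknown halfspaces. No polynomial-time learner can, for all such families, draw at most $N2^{(\log_2N)^{1/3}}$ examples and with probability $2/3$ return efficiently evaluable classifiers of error at most $1/4$ on their respective distributions.*

Deng and Qiao (2024) show that $O(N\log N)$ examples suffice in (b) without a time limit. Part (b) thus answers their question about improper learners, conditionally on Assumption 2.

## 5 Conclusion

With linear features and unrestricted coverage, low rank makes the pooled data sufficient for a fast, temperature-free rate of policy estimation. Under the sparse parity assumption, efficient algorithms cannot attain that rate. From logarithmic rank onward they cannot improve on a max-norm program by more than logarithmic factors. An efficient fast-rate theory for function approximation must therefore assume more than low rank and bounded logits.

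The result has limits. The lower bound is conditional, and it concerns worst-case designs in large populations. It uses a linear feature class, so it does not settle the fully tabular case. At fixed rank it leaves a gap between $T^{-1/2-1/(2k)}$ and $T^{-1/2}$.

## A Theory appendix

**Notations.** The letters $c$ and $C$ denote positive absolute constants that may change between lines. Logarithms are natural unless a base is shown. For a set $J$ of indices, $z_J:=\prod_{l\in J}z_l$.

### A.1 The parity polynomials

*Proof of Lemma 1.* We first construct a linear code $\mathcal C\subset\mathbb F_2^{8q}$ with $Q$ elements whose nonzero words have weight at least $2q$. The number of words of weight below $2q$ is at most $2^{8qH(1/4)}\le2^{6.5q}$, where $H$ is the binary entropy. Hence, while a code has at most $2^q$ elements, some word lies at distance at least $2q$ from all of them. Adjoining it as a generator doubles the code and preserves the weight bound. Exhaustive search takes time $2^{O(q)}$.

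Identify words with subsets of $[8q]$, and put $\mu(z):=\sum_{J\in\mathcal C}z_J$. For fixed $z$, the map $J\mapsto z_J$ is a character of $\mathcal C$, so $\mu(z)\in\{0,Q\}$. Since $\mu$ has mean one, it equals $Q$ on a fraction $1/Q$ of the cube. With $\sigma z$ the coordinatewise product, define
$$
p_\sigma(z):=\chi(z)\big(1-\mu(\sigma z)\big)=-\sum_{J\in\mathcal C\setminus\{\emptyset\}}\sigma_J\,z_{[8q]\setminus J}.
$$
The right side has degree at most $6q$. For fixed $z$, the vector $\sigma z$ is uniform, which gives the stated probabilities. ∎

### A.2 Repair features

*Proof of Lemma 2.* The number of buckets is $\Delta\lceil PM/R\rceil\le2\Delta PM/R=P/(4G)$.

**Step 1: expansion.** We show that, with the stated probability,
$$
\text{every set }Y\text{ with }|Y|\le2\alpha P\text{ meets at least }(1-\varepsilon/2)\Delta|Y|\text{ buckets.} \tag{3}
$$
Fix $Y$ of size $t\le2\alpha P$, and reveal the positions of its elements one at a time in each ordering. At each of these $\Delta t$ steps, the conditional probability of landing in a bucket already met is at most $tR/(PM-t)\le2tR/(PM)$.

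Set $\zeta_t:=4etR/(\varepsilon PM)$. The choice of $\alpha$ gives $\zeta_t\le1/2$. A violation of (3) requires at least $j:=\lceil\varepsilon\Delta t/2\rceil$ such collisions, which has probability at most
$$
\binom{\Delta t}{j}\Big(\frac{2tR}{PM}\Big)^j\le\zeta_t^{\,j}\le\zeta_t^{\,\varepsilon\Delta t/2}.
$$
There are at most $(ePM/t)^t=\big(4e^2R/(\varepsilon\zeta_t)\big)^t$ sets of size $t$.

Write $\ell:=\log_2(2GM/\varepsilon)\ge3$. Since $20\ell/\varepsilon\le\Delta\le21\ell/\varepsilon$,
$$
\log_2(8e^2R/\varepsilon)\le13+3\ell\le10\ell-2\le\varepsilon\Delta/2-2 .
$$
The probability of a violation at size $t$ is therefore at most
$$
\big[(4e^2R/\varepsilon)\,\zeta_t^{\,\varepsilon\Delta/2-1}\big]^t\le(\zeta_t/2)^t\le(t\zeta_1/2)\,4^{-(t-1)} .
$$
These bounds sum to at most $\zeta_1$, as claimed. Assume (3) from now on.

**Step 2: closure.** Let $E$ be nonempty with $|E|\le\alpha P$. Starting from $E$, repeatedly add a state if more than $\varepsilon\Delta$ of its buckets meet the current set. After $|E|$ additions, the set would have $2|E|$ elements and meet fewer than $(2-\varepsilon)\Delta|E|$ buckets, contradicting (3). The process therefore stops at a set $E'$ with $|E'|\le2|E|$. Every state outside $E'$ has at most $\varepsilon\Delta$ buckets that meet $E'$.

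**Step 3: interpolation.** By (3), for any nonempty $Y\subseteq E'$, the number of buckets containing exactly one element of $Y$ is at least
$$2(1-\varepsilon/2)\Delta|Y|-\Delta|Y|=(1-\varepsilon)\Delta|Y|.$$
Some element of $Y$ thus lies in at least $(1-\varepsilon)\Delta$ such buckets. Place that element last and recurse. This orders $E'$ so that each state has at least $(1-\varepsilon)\Delta$ buckets containing no earlier state.

Prescribe the given values on $E$ and zero on $E'\setminus E$. Process the states in order. At each state, give all its unassigned buckets a common coefficient that produces the prescribed value. This does not affect earlier states. By induction, every coefficient has absolute value at most
$$
\frac{1+\varepsilon\Delta\cdot(2/\Delta)}{(1-\varepsilon)\Delta}\le\frac2\Delta .
$$
Give the remaining buckets coefficient zero. By Step 2, the resulting function has absolute value at most $2\varepsilon$ outside $E'$. Its support has at most $\Delta R|E'|$ elements. ∎

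### A.3 Low-rank realization

*Proof of Proposition 1.*

**Step 1: parameters.** Let $\alpha_1$ be the value of $\alpha$ in Lemma 2 for $\varepsilon=1/4$ and $G=g^2$. Then $\alpha_1\ge1/(C\Lambda g^2)$. Put $\theta:=\alpha_1/(8M)$, and let $Q$ be the least power of two such that
$$Q\ge2M,\qquad (M/Q)^{h-1}\le\theta .$$
The hypotheses give $g^{2/(h-1)}\le4$. Therefore
$$
Q\le4M\theta^{-1/(h-1)}\le C\Lambda M^{h/(h-1)} . \tag{4}
$$

Let $\Delta_2,R_2,\alpha_2$ be the parameters of Lemma 2 for $\varepsilon=1/(4Q)$. Each of $Q,\theta^{-1},\Delta_2,R_2,\alpha_2^{-1}$ is at most $2^{C\Lambda}$. We may therefore take $L=q=C_1\Lambda$, with $C_1$ a large absolute integer, so that
$$
Q\le2^q,\qquad M2^{-14q}\le\theta,\qquad 2^{1-L}M\le\alpha_2,\qquad (h-1)\,2\Delta_2R_2\,2^{1-L}M\le2\theta . \tag{5}
$$

Let $K=14q$, and let $V$ be the least integer with $V^{0.45K}=V^{6.3q}\ge2PM$. Since $\Lambda^2=o(\log N)$,
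$$
K=o(\log V),\qquad 2PM\le m=N^{1+o(1)},\qquad V^{6q}=N^{20/21+o(1)} .
$$

**Step 2: size of the construction.** There are at most $V^{6q}$ groups, and each leaves fewer than $M$ equations outside full batches. For large $N$, at least $P$ full batches remain.

The number of polynomial features is at most $2(h-1)V^{6q}\le N/(2g)$. The two repair spaces together contribute at most $P/(2g^2)=N/(2g)$ features. Splitting by parts gives at most $N$ features. They are integer valued after scaling, and they can be computed in polynomial time.

Neither the batching nor the features depend on the labels. This proves (a).

**Step 3: exceptional batches.** Consider the planted distribution, and condition on $x$ and the tuples. Let $\chi_s$ be the product of the last $8q$ variables of equation $s$. Say that type $j$ *fails* at $s$ if $p_{s,j}(x)\ne\chi_s$. By Lemma 1, these events are independent over $(s,j)$ and have probability $1/Q$. We distinguish three kinds of batches.

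- A batch is *noisy* if one of its labels was flipped. This has probability at most $M2^{-K}\le\theta$.
- A batch is *unmatched* if every type fails somewhere in it. This has probability at most $(M/Q)^{h-1}\le\theta$.
- A batch is *$j$-heavy* if type $j$ fails at more than $L$ of its states. This has probability at most $(M/Q)^{L+1}\le2^{-L}$.

Each property is independent across batches. Both $\theta P$ and $2^{-L}P$ are at least $N^{1-o(1)}$. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $2\theta P$ noisy batches, at most $2\theta P$ unmatched batches, and at most $2^{1-L}P$ batches that are $j$-heavy, for each $j$. The conclusion of Lemma 2 also holds for both repair spaces with probability $1-o(1)$. Work on the intersection of these events.

**Step 4: bounded basis functions.** For $j\in[h-1]$, let
$$\widetilde\phi_j:=O\,(p_{s,j}(x))_{s\in\mathcal S}.$$
This is a linear combination of the polynomial features, with the monomials of $x$ as coefficients. It therefore lies in $\mathcal F_0$. It is bounded by $Q\sqrt M$ everywhere, and by $\sqrt M+LQ/\sqrt M$ on batches that are not $j$-heavy.

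Let $E_j$ be the union of the $j$-heavy batches. By (5), $|E_j|\le\alpha_2P$. Apply Lemma 2 with $\varepsilon=1/(4Q)$ to $-\widetilde\phi_j/(Q\sqrt M)$ on $E_j$, and rescale. This gives $f_j\in\mathcal F_0$ that equals $-\widetilde\phi_j$ on $E_j$ and is bounded by $\sqrt M/2$ elsewhere. Put $\phi_j:=\widetilde\phi_j+f_j$. Since $Q\ge2M$, (4) yields
$$
\|\phi_j\|_\infty\le\frac{(L+1)Q}{\sqrt M}\le C_0\Lambda^2M^{\frac12+\frac1{h-1}} . \tag{6}
$$
Call a batch *disturbed* if it meets the support of some $f_j$. By the support bound in Lemma 2 and by (5), at most $2\theta P$ batches are disturbed.

**Step 5: fitting every batch.** Suppose a batch is not noisy, unmatched or disturbed. Choose a type $j$ that never fails on it. Let $w\in\{\pm1\}$ be the product of the $6q$ variables shared by its equations. On this batch $y_s=w\chi_s=w\,p_{s,j}(x)$ and $f_j=0$. Hence $w\phi_j=Oy$ there.

All other batches together contain at most $6\theta PM\le\alpha_1P$ states. Since $\|Oy\|_\infty\le\sqrt M$, Lemma 2 with $\varepsilon=1/4$ gives $\phi_0\in\mathcal F_0$ that equals $Oy$ on those states and has $\|\phi_0\|_\infty\le\sqrt M$. Assign these batches $j=0$ and $w=1$.

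Let $j(i,l)$ and $w_{i,l}$ be the choices for batch $(i,l)$, and define
$$
Z_{i,\cdot}:=\sum_{l=1}^g w_{i,l}\,\phi_{j(i,l)}\,\mathbf 1_{\text{part }l}.
$$
All rows lie in the span of the $gh$ functions $\phi_j\mathbf 1_{\text{part }l}\in\mathcal F$. The parts are disjoint, so (6) bounds $\|Z\|_\infty$. Row $i$ equals $Oy$ on $\mathcal S_i$. If $g=1$ and $h=2$, every row is one of $\phi_0,\phi_1,-\phi_1$. ∎

### A.4 The computational lower bound

*Proof of Theorem 1(iii).*

**Step 1: parameters.** If $k\le\Lambda+1$, take $h=k$ and $g=1$. Otherwise take $h=\Lambda+1$ and $g=\lfloor k/h\rfloor$. In both cases $gh\le k$. Put
$$X:=B\sqrt{T/g}\in[1,2^\Lambda],\qquad Y:=X^{1-1/h}.$$
Let $M$ be the largest power of two not exceeding $\min\{T/g,Y\}$. Proposition 1 applies to these parameters. Set
$$
\beta:=C_0\Lambda^2M^{\frac12+\frac1{h-1}},\qquad \eta:=\min\Big\{\frac1{10}\sqrt{\frac{gM}{T}},\ \frac B\beta\Big\}.
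$$
Since $S=gNM$ and $n=NT$,
$$
\eta\le1,\qquad \eta\beta\le B,\qquad n\eta^2\le S/100 . \tag{7}
$$

We next bound $\eta$ from below. Using $B^2=gX^2/T$ and $Y\ge M$,
$$
\frac{B^2}{\beta^2}=\frac{gM}{C_0^2\Lambda^4T}\Big(\frac YM\Big)^{\frac{2h}{h-1}}\ge\frac{gY}{C_0^2\Lambda^4T}.
$$
Also $gM/T\ge\frac12\min\{1,gY/T\}$. Hence $\eta^2\ge c\min\{1,\Lambda^{-4}gY/T\}$.

Write
$$\varepsilon_*:=\varepsilon_{\rm stat}^{1/k}\varepsilon_{\rm cvx}^{1-1/k}=\frac kT\big(B\sqrt{T/k}\big)^{1-1/k}\le\varepsilon_{\rm cvx}.$$
If $k\le\Lambda+1$, then $gY/T\ge\varepsilon_*/k\ge\varepsilon_*/(2\Lambda)$. Otherwise $Y\ge X/2$ and $g\ge k/(2h)$, so $gY/T\ge\frac12B\sqrt{g/T}\ge\varepsilon_*/(4\Lambda)$. In both cases
$$
\eta^2\ge c\min\{1,\Lambda^{-5}\varepsilon_*\}. \tag{8}
$$

Suppose, for a contradiction, that for infinitely many $N$ an efficient learner has $\mathbb E\,\mathcal E\le\eta^2/8192$ on every admissible instance. Use it in Algorithm 1, rejecting if it exceeds its time bound or fails to return policies. The design $d$ is uniform on the pairs $(i,s)$ with $s\in\mathcal S_i$. Sampling each action to accuracy $n^{-2}$ changes all probabilities by $o(1)$.

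**Step 2: the planted case.** Condition on the parity system and the features, and assume the event of Proposition 1(b). By (7), $\Theta^\star=\eta Z$ satisfies Assumption 1. Step 5 of Algorithm 1 samples from this instance, because $Z_{i,s}=(Oy)_s$ on the support of $d$. Markov's inequality shows that the test accepts with probability at least $15/16-o(1)$.

**Step 3: the null case.** Condition on the features and the learner's random coins. The vector $y$ remains uniform. Use the inner product $\langle f,f'\rangle:=S^{-1}\sum_sf_sf'_s$ and its norm. For $s\in\mathcal S_i$, put
$$
v_s:=(Oy)_s,\qquad u_s:=\operatorname{sig}(\eta v_s)-\tfrac12=\tfrac12\tanh(\eta v_s/2),\qquad \widehat u_s:=\widehat\pi_i(a_1\mid s)-\tfrac12 .
$$
Then $\|v\|=1$, $\|u\|\le\eta/4$, and $\mathcal E=\|\widehat u-u\|^2$.

Each $v_s$ is a normalized sum of independent signs, so $\mathbb Ev_s^2=1$ and $\mathbb Ev_s^4\le3$. The inequality $t\tanh t\ge t^2-t^4/3$ gives
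$$\mathbb E\,u_sv_s\ge\eta/4-\eta^3/16\ge3\eta/16 .$$
The batch averages of $u_sv_s$ are independent and lie in $[0,\eta/4]$. Hence $\langle u,v\rangle\ge\eta/8$ with probability $1-o(1)$.

If this holds and the test accepts, then $\|\widehat u-u\|\le\eta/16$. The following event then occurs:
$$
\mathcal G:=\big\{\|\widehat u\|\le5\eta/16\ \text{ and }\ \langle\widehat u,v\rangle\ge\eta/16\big\}.
$$
If $\widehat u$ and $y$ were independent, Hoeffding's inequality applied to $\langle O^\top\widehat u,y\rangle$ would bound the probability of $\mathcal G$ by $e^{-S/50}$.

To control their dependence, compare the data with data in which actions are uniform. Since $\operatorname{KL}(\operatorname{Ber}(\operatorname{sig}t)\,\|\,\operatorname{Ber}(1/2))\le t^2/8$, the mutual information satisfies
$$I(y;\widehat u)\le n\eta^2\|v\|^2/8\le S/800 .$$
The data processing inequality for the indicator of $\mathcal G$ now gives
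$$
\mathbb P(\mathcal G)\le\frac{I(y;\widehat u)+\log2}{S/50}\le\frac1{16}+o(1).
$$
The test therefore accepts with probability at most $1/16+o(1)$.

**Step 4: conclusion.** The test runs in time polynomial in $m$ and has advantage at least $7/8-o(1)$. Fixing its parameters and its best coins gives circuits that contradict Assumption 2. Thus, for all large $N$, some instance has $\mathbb E\,\mathcal E>\eta^2/8192$, and (8) proves (2).

If $k\ge\Lambda$, then $\varepsilon_{\rm cvx}/\varepsilon_*=(B\sqrt{T/k})^{1/k}\le2$. This proves the last claim. ∎

### A.5 The upper bounds

We use the following published facts.

1. If $\Theta$ has rank at most $k$, then $\|\Theta\|_{\max}\le\sqrt k\,\|\Theta\|_\infty$ (Linial et al., 2007).
2. If the functions $l_t:\mathbb R^A\to\mathbb R$ are $\lambda$-Lipschitz, then $\mathbb E\sup_f\sum_t\sigma_tl_t(f_t)\le\sqrt2\lambda\,\mathbb E\sup_f\sum_{t,a}\sigma_{t,a}f_{t,a}$, for independent uniform signs $\sigma$ (Maurer, 2016).
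3. A class whose value at each input is a quadratic polynomial in $p$ parameters has pseudo-dimension at most $Cp$ (Goldberg and Jerrum, 1995).
4. A $[0,1]$-valued class of pseudo-dimension $p$ has an $L_1$ cover of radius $\epsilon$ and size at most $e(p+1)(2e/\epsilon)^p$, under any probability measure (Haussler, 1995).
5. Given a finite family $\mathcal N$ of distributions and $n$ independent samples, the averaged Bayes predictive distribution has expected KL error at most that of the best member plus $n^{-1}\log|\mathcal N|$ (Yang and Barron, 1999).

*Proof of Theorem 1(i).* Every admissible matrix has the form $\Theta_{i,(s,a)}=W_i^\top\Gamma\psi(s,a)$, with $k(N+D)\le2kN$ parameters. Define
$$f_\Theta(i,s,a,b):=\min\{1,\exp(\Theta_{i,(s,a)}-\Theta_{i,(s,b)})\}.$$
A nondecreasing transformation does not increase pseudo-dimension. Facts 3 and 4 therefore give a set of admissible matrices, of log-cardinality at most $CkN\log(AT)$, that contains some $\Theta'$ with
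$$\sum_{i,s}d_{i,s}\sum_{a,b}|f_{\Theta^\star}-f_{\Theta'}|(i,s,a,b)\le T^{-2}.$$

The softmax policy is the normalization of the vector $(\min_bf_\Theta(i,s,a,b))_a$, whose entries sum to at least one. Hence the policy $\pi'$ of $\Theta'$ satisfies $\mathbb E_d\|\pi^\star-\pi'\|_1\le2T^{-2}$.

Replace each policy $\pi'$ in the cover by $\pi'':=(1-1/T)\pi'+1/(TA)$. Bounding KL by the chi-squared divergence,
$$
\mathbb E_d\operatorname{KL}(\pi^\star\|\pi'')\le TA\,\mathbb E_d\|\pi^\star-\pi''\|_1^2\le TA\big(4\,\mathbb E_d\|\pi^\star-\pi'\|_1+8T^{-2}\big)\le\frac{16A}{T}.
$$
Apply Fact 5 to the joint distributions $d_{i,s}\,\pi''_i(a\mid s)$. ∎

*Proof of Theorem 1(ii).* Let $\mathcal K$ be the feasible set in (1). By Fact 1 it contains $\Theta^\star$. The error $\mathcal R$ equals the excess population log loss, and each observation's loss is $\sqrt2$-Lipschitz in its logit block. Symmetrization, Fact 2, and the comparison of Rademacher with Gaussian averages give
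$$
\mathbb E\,\mathcal R\le\frac1n+\frac Cn\,\mathbb E\sup_{\Theta\in\mathcal K}\sum_{t,a}\xi_{t,a}\Theta_{I_t,(S_t,a)}, \tag{9}
$$
where the $\xi_{t,a}$ are independent standard Gaussians. Condition on the sample.

Write $\Theta\in\mathcal K$ as $W\Phi$, where the rows of $W$ have norm at most $1$ and the columns of $\Phi$ have norm at most $\sqrt kB$. Projecting those columns onto the row space of $W$ preserves these properties and makes $\Phi=W^+\Theta$. We may thus assume that the rows of $\Phi$ lie in $\mathcal F$. For an independent standard Gaussian vector $\omega$, put $f_\omega:=\omega^\top\Phi\in\mathcal F$. Then
$$
\sum_{t,a}\xi_{t,a}\Theta_{I_t,(S_t,a)}\le\sum_i\Big\|\sum_{t:I_t=i}\sum_a\xi_{t,a}\Phi(S_t,a)\Big\|_2
=\sqrt{\frac\pi2}\;\mathbb E_\omega\max_{w\in\{\pm1\}^N}\sum_{t,a}w_{I_t}\xi_{t,a}f_\omega(S_t,a).
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{nA}$ onto the evaluations of $\mathcal F$ at the pairs $(S_t,a)$. Its rank is at most $D$. Write $\xi^w:=(w_{I_t}\xi_{t,a})_{t,a}$. Since $\mathbb E_\omega\sum_{t,a}f_\omega(S_t,a)^2\le nAkB^2$, Cauchy–Schwarz bounds the last display by
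$$\sqrt{\pi/2}\;B\sqrt{nAk}\;\max_w\|\Pi\xi^w\|_2 ,$$
uniformly over $\Theta\in\mathcal K$.

Each $\|\Pi\xi^w\|_2$ is a $1$-Lipschitz function of $\xi$ with mean at most $\sqrt D$. By Gaussian concentration, the expected maximum over the $2^N$ sign vectors is at most $\sqrt D+\sqrt{2N\log2}$. Substituting into (9),
$$\mathbb E\,\mathcal R\le CB\sqrt{kA(N+D)/n}\le C\sqrt A\,\varepsilon_{\rm cvx}.\qquad\blacksquare$$

### A.6 Target regret and other observation models

*Proof of Corollary 1.* When transitions do not depend on the action, soft action values differ from rewards by a function of the state. The soft-optimal policy is then $\operatorname{softmax}(r_i(s,\cdot))$ in both environments, and the normalization gives $r_i=\Theta^\star_{i,\cdot}$.

Let $d_{2,i}$ be task $i$'s normalized target occupancy, which does not depend on the policy. The soft regret identity (see Tran et al., 2026) states that
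$$
(1-\gamma_2)\operatorname{Regret}_i=\sum_sd_{2,i}(s)\operatorname{KL}\big(\widehat\pi_i(\cdot\mid s)\,\|\,\pi_i^\star(\cdot\mid s)\big).
$$
Every true action probability is at least $e^{-2B}/A$. Pinsker's inequality and the chi-squared bound give
$$
2\operatorname{TV}^2(\widehat\pi,\pi^\star)\le\operatorname{KL}(\widehat\pi\|\pi^\star)\le2Ae^{2B}\operatorname{KL}(\pi^\star\|\widehat\pi).
$$
The normalized average regret therefore lies between $2\mathcal E/\kappa$ and $2\kappa Ae^{2B}\mathcal R$. This transfers both upper bounds.

For the lower bound, give the instances of Algorithm 1 a source kernel that fixes every state. Let the target kernel move from each state of $\mathcal S_i$ to a uniform state of $\mathcal S_i$, and start task $i$ uniformly on $\mathcal S_i$. These problems are exogenous with $d_{2,i}=d(\cdot\mid i)$, and their transitions reveal nothing about $y$. Theorem 1(iii) applies to the learner's output. ∎

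*Proof of Corollary 2.* (a) In Algorithm 1, report $\eta v_s$ plus standard Gaussian noise. In Appendix A.4, take $u=\eta v/4$, let $\widehat u$ be one quarter of the learner's prediction, and test $\|\widehat u-u\|^2$. Now $\|u\|=\langle u,v\rangle=\eta/4$, and the mutual information is at most $n\eta^2/2\le S/200$. The null acceptance probability is at most $1/4+o(1)$. The planted case is unchanged, so the advantage still exceeds $1/2$.

(b) Apply Proposition 1 with $g=1$, $h=2$, $\Lambda=\lceil(\log_2N)^{1/3}\rceil+4$ and $M=2^\Lambda$. Apply $O^\top$ to every feature, and regard each state as its feature vector in $\mathbb R^N$. Distribution $i$ draws a uniform $s\in\mathcal S_i$ and labels it $y_s$. Run the learner within its time and sample bounds, and accept if its average error is at most $1/4$.

In the planted case, with probability $1-o(1)$, the transformed rows of $Z$ are at most three linear functions, and row $i$ equals $y$ on $\mathcal S_i$. The test therefore accepts with probability at least $2/3-o(1)$.

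In the null case, the learner sees the labels of at most $1/16$ of the states. Given its transcript, the other labels are independent and uniform. Its average error is thus at least $15/32-o(1)$ with probability $1-o(1)$, and the test rejects. The advantage is at least $2/3-o(1)$, contradicting Assumption 2. ∎
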